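# Change-point estimation from indirect observations: the exact limits of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump is observed in Gaussian noise of level $\varepsilon k^\beta$ at frequency $k$, together with a nuisance from a Sobolev ellipsoid of fixed but unknown smoothness and radius. Goldenshluger, Juditsky, Tsybakov and Zeevi constructed rate-adaptive estimators of its amplitude and location. Their location bound requires the amplitude to exceed a multiple of the detection rate. We find, as $\varepsilon\to0$, the best constant in the amplitude bound for $\beta>1/2$, and the infimum of the possible multiples for $\beta>3/2$. For $\beta>3/2$ we also find the best adaptive risk exponent at smaller amplitudes. There the price of adaptation can be a power of $\varepsilon$. On an explicit range of amplitudes where consistent location is possible, every estimator that is mean-square adaptive over all smoothness indices is inconsistent in the worst case.

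*MSC:* 62G05; 62G20

*Keywords:* Change-point; Adaptation; Exact constants; Threshold effect; Constrained risk inequality

## 1. Introduction

Suppose that we observe

$$y_k=ae^{2\pi ik\theta}+g_k+\varepsilon k^\beta\xi_k,\qquad k\ge1, \tag{1}$$

where $\beta>1/2$, and the real and imaginary parts of the $\xi_k$ are independent standard normal variables. The amplitude $a\in[-1,1]$ and the change-point $\theta\in\mathbf R/\mathbf Z$ are unknown. Distances between locations are measured on the circle. The nuisance $g$ lies in

$$G_s(L)=\Big\{g:\ |g|_s^2\equiv\sum_k k^{2s}|g_k|^2\le L^2\Big\},\qquad s>-1/2.$$

After rescaling $\varepsilon$, this is the white noise model for a periodic function with a jump in its derivative of order $\beta-1$; see [6]. We write $e_t=(e^{2\pi ikt})_{k\ge1}$, and $F(s,L)$ for the set of signals $f=ae_\theta+g$ with $|a|\le1$ and $g\in G_s(L)$.

Put $\ell=\ln\varepsilon^{-1}$ and

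$$m=2s+2\beta,\qquad p=\frac{2s+1}{m},\qquad \nu=\frac{1-p}{p}=\frac{2\beta-1}{2s+1},$$

$$N=\Big(\frac{L}{\varepsilon\sqrt\ell}\Big)^{2/m},\qquad b=\varepsilon\sqrt\ell\,N^{\beta-1/2}=LN^{-s-1/2},\qquad \varphi=\frac{b}{|a|N}.$$

Goldenshluger, Juditsky, Tsybakov and Zeevi [5] showed that $b$ is the minimax rate for $|a|$, and that $\theta$ cannot be estimated consistently when $|a|/b$ is small. In [6, Corollaries 1 and 2] they gave estimators that use neither $s$ nor $L$, with the bounds

$$\big(E|\hat a-|a||^2\big)^{1/2}\le Cb, \tag{2}$$

$$\big(E|\hat\theta-\theta|^2\big)^{1/2}\le c_2\varphi\quad\text{if } |a|\ge c_1b\text{ and }\beta>3/2. \tag{3}$$

The constants depend on $s$ and $\beta$. In terms of rates, adaptation is therefore free for $|a|$ and costs a logarithm for $\theta$. The *zone of estimation* $|a|\ge c_1b$ is comparable to that of the minimax estimator.

We determine how far $C$ and $c_1$ can be reduced. Let

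$$J=\frac{\pi}{m\sin\pi p},\qquad c_*=(4/m)^{p/2}\big[Jp^p(1-p)^{1-p}\big]^{-1/2},$$

and say that a jump has *level* $\rho$ if $|a|=c_*\rho^pb$. Consider estimators that satisfy (2), respectively (3), with some constants for all $s>-1/2$ and all fixed $L$, as $\varepsilon\to0$. We prove the following.

- The smallest possible $C$ is $c_*(2\beta)^{p/2}$. When $s$ is known, $c_*$ is attainable.
- The zone (3) can be brought arbitrarily close to the level $\max\{\sqrt2+\sqrt{2\beta},\,2^{1+\nu/2}\}$, for all $s$ at once, and no lower. When $s$ is known, $\sqrt{2\beta}$ can be replaced by $\sqrt3$.
- At levels below $\sqrt{2\beta}$, the maximal mean square error of every such $\hat\theta$ tends to $1/4$, the largest possible value. Yet consistent estimation is possible at every level above 1, even with $s$ and $L$ unknown.

These statements follow from a pair of inequalities that describe, apart from boundary cases, which risk bounds an adaptive estimator can satisfy simultaneously.

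Rates for change-points under indirect observation were obtained in [5–7]. Sharp thresholds are known for piecewise constant signals [13]. For a pulse without nuisance, the exponent of gross errors in delay estimation is classical; see [11]. Neither setting involves adaptation to a nuisance class. The closest results on exact adaptive constants concern pointwise and sup-norm estimation [8, 12], and our extremal filter is of the kind used there. The factor $2\beta$ is a counterpart of the inflated wavelet thresholds of [1]. To our knowledge, the effect of adaptation on the boundary of the zone of estimation has not been determined before.

Our lower bounds combine the constrained risk idea of [2, 9] with a mixture over locations, as in [10]. The upper bounds apply Lepski's selection principle [9] to multiscale residual tests (cf. [3]). We analyze these tests through weak limits of rescaled sequences, a device borrowed from profile decompositions [4].

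Section 2 contains the estimators and the theorems, and Section 3 gives numerical values. All proofs are in the Appendix.

## 2. Main results

Fix a loss exponent $q>0$ and $\bar s\in(-1/2,\infty]$. Adaptation is required over $S=\{s\in\mathbf R:-1/2<s\le\bar s\}$. Define

$$\kappa=\frac{\bar s-s}{\bar s+\beta},\qquad \Lambda_a=1+q(\beta-\tfrac12)\kappa,\qquad \Lambda=1+q+q(\beta-\tfrac32)\kappa,$$

with $\kappa=1$ if $\bar s=\infty$. The setting of [6] is $q=2$, $\bar s=\infty$, where $\Lambda_a=\Lambda=2\beta$. A statistician who knows $s$ may take $\bar s=s$. We also write $S_j=S\cap[-1/2+1/j,\,j]$.

Both estimators use the same tests. Equip sequences with the Hilbert norm $\|u\|^2=\varepsilon^{-2}\sum k^{-2\beta}|u_k|^2$. Let $K$ be the largest power of two not exceeding $\ell^{1/4}$. Let $n$ range over the powers of two in $[K,2^{\ell^2}]$, and put $T_n=\{0,1/n,\dots,1-1/n\}$. For $t\in T_n$, let $V_{n,t}$ be the complex span of

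$$\big(k^\beta e^{2\pi ikt}\,\mathbf 1\{(j-1)n/K<k\le jn/K\}\big)_{k\ge1},\qquad j=2,\dots,K^2.$$

Denote by $\Pi_{n,t}$ and $\Pi_{n,t,t'}$ the orthogonal projections on $V_{n,t}$ and $V_{n,t}+V_{n,t'}$. The *marked sites* of $f=ae_\theta+g$ are

$$D_n(f)=\{t\in T_n:\ |t-\theta|\le K/n\ \text{ or }\ \|\Pi_{n,t}g\|\ge1\}.$$

Put $\zeta=2K+\sqrt{2\ln(2\ell^2)}=o(\sqrt\ell)$. For $x\ge0$, let $\mathcal A(f,x)$ be the set of $y$ such that, for every $n$,

$$\|\Pi_{n,t}(y-f)\|<\sqrt{2x+2\ln n}+\zeta,\qquad t\in T_n, \tag{4}$$

$$\|\Pi_{n,t,t'}(y-f)\|<\sqrt{2x+4\ln|D_n(f)|}+\zeta,\qquad t,t'\in D_n(f). \tag{5}$$

The Gaussian concentration bound $P(\chi_d\ge\sqrt d+\sqrt{2x})\le e^{-x}$ and a union bound give, for small $\varepsilon$,

$$P_f\{y\notin\mathcal A(f,x)\}\le e^{-x}. \tag{6}$$

### 2.1. The jump amplitude

For an estimator $\hat a=(\hat a_\varepsilon)$, let

$$C(\hat a,s)=\sup_{L>0}\ \limsup_{\varepsilon\to0}\ b^{-1}\sup_{f\in F(s,L)}\big(E_f|\hat a-|a||^q\big)^{1/q}.$$

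Given an integer $j$, put $q_j=q+1/j$, and let $\Lambda_{a,j}$ be $\Lambda_a$ with $q_j$ in place of $q$.

**Algorithm 1.**

1. A candidate consists of $s\in S_j$, $L\in[1/\ell,\ell]$, $f\in F(s,L)$ and $x\ge0$. Accept it if $y\in\mathcal A(f,x)$.
2. Give it the radius $r=(1+1/j)\,c_*\Lambda_{a,j}^{p/2}\,b\,\exp\{(x-\sqrt\ell)_+/q_j\}$.
3. Let $\hat a$ be the supremum of $(|a|-r)_+$ over the accepted candidates.

**Theorem 1.** *Let $\beta>1/2$.*

(i) *If $j=j(\varepsilon)\to\infty$ slowly enough, then Algorithm 1 satisfies $C(\hat a,s)\le c_*\Lambda_a^{p/2}$ for all $s\in S$.*

(ii) *If an estimator has $C(\hat a,s)<\infty$ for all $s\in S$, then $C(\hat a,s)\ge c_*\Lambda_a^{p/2}$ for every $s\in S$.*

### 2.2. The change-point

In this subsection $\beta>3/2$. Let $F(s,L,\rho)$ consist of the signals in $F(s,L)$ with $|a|\ge c_*\rho^pb$. For $s\in S$, $\rho>0$ and $0\le\gamma\le q$, we say that $\hat\theta$ *meets* $(s,\rho,\gamma)$ if

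$$\limsup_{\varepsilon\to0}\ \sup_{f\in F(s,L,\rho)}\varphi^{-\gamma}E_f|\hat\theta-\theta|^q<\infty\quad\text{for every }L>0. \tag{7}$$

We call $\hat\theta$ *adaptive* if for each $s\in S$ it meets $(s,\rho,q)$ for some $\rho$. For $q=2$, this holds whenever (3) does.

Informally, there are two obstacles. An adaptive estimator must locate a very weak jump when there is no nuisance. A nuisance can imitate such a jump at almost no cost, and use the rest of its budget to mask the true jump elsewhere. This leads to the condition

$$\sqrt\gamma+\sqrt\Lambda\le\rho. \tag{I}$$

Also, two signals with different change-points can each mask their own jump and imitate the other's. For two requirements $(s,\rho,\gamma)$ and $(s,\rho',\gamma')$, this leads to

$$\big(\sqrt\gamma+\sqrt{\gamma'}\big)^2\le\min_{0\le w\le1}\big\{\rho^2w^\nu+\rho'^2(1-w)^\nu\big\}. \tag{II}$$

Let $\mathcal Z$ be a set of triples $(s,\rho,\gamma)$. The next procedure uses an integer $j(\varepsilon)$ and a function $B(s)\ge1$, both chosen in the proof.

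**Algorithm 2.**

1. A candidate consists of $(s,\rho,\gamma)\in\mathcal Z$, $L\in[1/\ell,\ell]$ and $f\in F(s,L,\rho)$. Accept it if $s\in S_{j(\varepsilon)}$ and $y\in\mathcal A(f,\gamma\ln_+\varphi^{-1})$.
2. Give it the radius $B(s)\varphi$.
3. Output the change-point of an accepted candidate whose radius is at most twice the infimum of the accepted radii. If none is accepted, output 0.

**Theorem 2.** *Let $\beta>3/2$, and suppose that the triples of $\mathcal Z$ with $s\in S_j$ form a compact set for every $j$. Suppose that (I) holds strictly for every triple, and that (II) holds strictly for every two triples, distinct or not, with the same $s$. Then, for suitable $j(\varepsilon)$ and $B$, Algorithm 2 meets all triples of $\mathcal Z$, with a bound in (7) that does not depend on $L$.*

Both conditions are necessary.

**Theorem 3.** *Let $\beta>3/2$.*

(i) *If $\hat\theta$ is adaptive, then for all $s\in S$, $L>0$ and $\rho>0$,*

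$$\sup_{f\in F(s,L,\rho)}E_f|\hat\theta-\theta|^q\ge N^{-(\rho-\sqrt\Lambda)_+^2-o(1)}.$$

*If $\rho<\sqrt\Lambda$, the left side tends to $2^{-q}$. Every triple with $\gamma>0$ that $\hat\theta$ meets satisfies (I).*

(ii) *If any estimator meets $(s,\rho,\gamma)$ and $(s,\rho',\gamma')$ with $\gamma,\gamma'>0$, then (II) holds.*

**Corollary 1.** *Let $\beta>3/2$ and*

$$\rho_{\rm ad}(s)=\max\big\{\sqrt q+\sqrt\Lambda,\ 2^{(1+\nu)/2}\sqrt q\big\}.$$

*No adaptive estimator meets $(s,\rho,q)$ with $\rho<\rho_{\rm ad}(s)$. For each $\delta>0$, one estimator meets $(s,(1+\delta)\rho_{\rm ad}(s),q)$ for all $s\in S$.*

For $q=2$ and $\bar s=\infty$, the infimum of the possible constants $c_1$ in (3) is thus $c_*\rho_{\rm ad}^p$. Below this boundary, a uniformly best adaptive risk exponent need not be attainable.

**Corollary 2.** *Let $\beta>3/2$, $s\in S$, and $\gamma^*(\rho)=\min\{(\rho-\sqrt\Lambda)_+^2,\ 2^{-1-\nu}\rho^2,\ q\}$.*

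(i) *The supremum of the $\gamma$ for which some adaptive estimator meets $(s,\rho,\gamma)$ is $\gamma^*(\rho)$.*

(ii) *There exists, for every $\delta>0$, a single adaptive estimator meeting $(s,(1+\delta)\rho,\gamma^*(\rho))$ for all $\rho>0$ if and only if*

$$2^{(1+\nu)/2}\sqrt q\le\sqrt q+\sqrt\Lambda. \tag{8}$$

**Remark 1.** Let $q=2$ and $s\ge\beta-1$, so that $\nu\le1$. Fix $\rho$ strictly between $\sqrt2+\sqrt3$ and $\sqrt2+\sqrt{2\beta}$. An estimator that knows $s$ can have mean square error $O(N^{-2})$ on $F(s,L,\rho)$. By Theorem 3, every estimator that is adaptive with $\bar s=\infty$ is worse by a power of $\varepsilon$. If $\beta\ge5$, we can take $\rho<\sqrt{2\beta}$. The first estimator then has the full rate (3), while every adaptive one is inconsistent on the class.

**Remark 2.** The inconsistency comes from demanding (3), and not merely from ignorance of $(s,L)$. Given $\rho>1$, take $\bar s=\infty$ and $q$ so small that $\sqrt q+\sqrt\Lambda<\rho$. Theorem 2 applies to the triples $(s,\rho,\min\{q,2^{-2-\nu}\})$. It gives one estimator that is uniformly consistent on each $F(s,L,\rho)$.

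We do not settle the cases of equality in (I) and (II), or the best $c_2$ in (3). The algorithms establish attainability and are not designed for computation.

## 3. Numerical illustration

The table evaluates the formulas for $q=2$, in multiples of $b$. The pair $\beta=2$, $s=3$ is the one used in the simulations of [6].

| $\beta$ | $s$ | $\bar s$ | Best amplitude risk | Adaptive $\hat\theta$ inconsistent below | Boundary of the zone (3) |
|---|---|---|---|---|---|
| 2 | 3 | 3 | 1.58 | 2.32 | 3.53 |
| 2 | 3 | $\infty$ | 2.57 | 2.57 | 3.73 |
| 6 | 6 | 6 | 2.39 | 3.22 | 4.45 |
| 6 | 6 | $\infty$ | 4.69 | 4.69 | 5.64 |

For $\beta=s=6$, a jump of size $4.6b$ can be located at the rate (3) if $s$ is known. Full adaptation makes uniformly consistent location impossible.

## Appendix

Put $\mu=2/\sqrt m$, $\lambda=\sqrt{2\ln N}$ and $\operatorname{lev}(\alpha)=(|\alpha|/c_*)^{1/p}$. Uniformly in $s$ and in $L\in[1/\ell,\ell]$,

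$$\ln N=(1+o(1))\,2\ell/m,\qquad \lambda\sim\mu\sqrt\ell. \tag{9}$$

For functions on $(0,\infty)$, write $\|\cdot\|_2$ for the $L^2$ norm and $[G]^2=\int|G(z)|^2z^m\,dz$. Primed quantities refer to a second signal and its class.

### A.1. Masking a jump

Let $H(z)=z^{m-\beta}/(1+z^m)$. Euler's beta integral gives

$$\int z^{-\beta}H=J,\qquad\int H^2=pJ,\qquad\int z^{-m}H^2=(1-p)J. \tag{10}$$

**Lemma 1.** *If $|P(z)|\ge|\alpha|z^{-\beta}$, $[G]\le r$ and $\|P+G\|_2\le d<\infty$, then $\mu\operatorname{lev}(\alpha)\le r^\nu d$.*

**Proof.** Multiply $|\alpha|z^{-\beta}\le|P+G|+|G|$ by $H(z/w)$ and integrate. By the Cauchy–Schwarz inequality and (10),

$$|\alpha|\sqrt J\le\sqrt p\,d\,w^{\beta-1/2}+\sqrt{1-p}\,r\,w^{-s-1/2}.$$

The infimum over $w>0$ is $d^pr^{1-p}[p^p(1-p)^{1-p}]^{-1/2}$. Hence $|\alpha|\le c_*(d/\mu)^pr^{1-p}$. □

This bound is attained asymptotically. Fix $s$, $L$ and $\rho,r>0$. Put $\alpha=c_*\rho^p$ and $a=\alpha b$, and define $w$ by $\alpha^2(1-p)Jw^{2s+1}=r^2$. Set

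$$W_t=\Big(\frac{ae^{2\pi ikt}}{1+(k/(wN))^m}\Big)_{k\ge1},\qquad U_t=ae_t-W_t.$$

Riemann sums and (10) give

$$|W_t|_s\to rL,\qquad \|U_t\|^2\sim\ell\alpha^2pJw^{1-2\beta}\sim\rho_1^2\lambda^2,\qquad \rho_1\equiv\rho r^{-\nu}. \tag{11}$$

**Lemma 2.** *Let $\Gamma\ge0$. Suppose that the means $f_0$ and the events $A$, which depend on $\varepsilon$, satisfy $P_{f_0}(A)\to0$ and $P_{f_0}(A)\le N^{-\Gamma+o(1)}$. Then every fixed arc contains points $t=t_\varepsilon$ with*

$$P_{f_0+U_t}(A^c)\ge N^{-(\rho_1-\sqrt{1+\Gamma})_+^2-o(1)}.$$

*If $\rho_1<\sqrt{1+\Gamma}$, they can be chosen so that this probability tends to 1.*

**Proof.** Take $M=N^{1-o(1)}$ points of the arc at mutual distances at least $e^{\sqrt\ell}/N$. Write $P_0=P_{f_0}$, $P_{(t)}=P_{f_0+U_t}$ and $d=\|U_t\|$. Then $dP_{(t)}/dP_0=\exp(dX_t-d^2/2)$, where under $P_0$ the $X_t$ are jointly Gaussian and standard, with correlations

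$$c_{tt'}=\frac{\sum_kH^2(k/(wN))\cos2\pi k(t-t')}{\sum_kH^2(k/(wN))}.$$

The function $H^2$ is monotone or unimodal, and $H^2(z)\le\min(z^{4s+2\beta},z^{-2\beta})$, with $4s+2\beta>-1$. The terms $k\le\delta N$ therefore contribute $O(\delta^{4s+2\beta+1})$ to the ratio. By summation by parts, the others contribute $O((\delta N|t-t'|)^{-1})$. Taking $\delta=e^{-\sqrt\ell/2}$ gives $c_{tt'}=o(1/\ell)$, uniformly in $t\ne t'$.

Fix $0<\omega\le\rho_1$ with $\omega^2<1+\Gamma$. Let $I$ be the interval with center $\omega d/\rho_1$ and half-length $\sqrt\lambda$. Then

$$\pi_\varepsilon\equiv P_{(t)}(X_t\in I)=N^{-(\rho_1-\omega)^2+o(1)},$$

and $\pi_\varepsilon\to1$ if $\omega=\rho_1$. The density $Z_t$ of $P_{(t)}(\,\cdot\mid X_t\in I)$ with respect to $P_0$ satisfies

$$Z_t\le N^{(\rho_1-\omega)^2+2\rho_1\omega-\rho_1^2+o(1)}=N^{\omega^2+o(1)}.$$

Thus $E_0Z_t^2\le N^{\omega^2+o(1)}$.

The standard bivariate normal density with correlation $c$ is at most $(1-c^2)^{-1/2}e^{|c|(x^2+x'^2)/2}$ times the product of its marginals. Since $x^2=O(\ell)$ on $I$, we get $E_0Z_tZ_{t'}\le1+o(1)$ for $t\ne t'$.

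Let $Q$ have density $M^{-1}\sum Z_t$. By the Cauchy–Schwarz inequality,

$$Q(A)^2\le P_0(A)\big(N^{\omega^2-1+o(1)}+1+o(1)\big)\to0.$$

Hence $P_{(t)}(A^c)\ge(1-o(1))\pi_\varepsilon$ for some $t$. Take $\omega=\rho_1$ if $\rho_1<\sqrt{1+\Gamma}$, and let $\omega\uparrow\sqrt{1+\Gamma}$ otherwise. □

### A.2. Two signals accepted by the same data

Consider a sequence $\varepsilon\to0$ of pairs $f\in F(s,L)$, $f'\in F(s',L')$, with all parameters allowed to vary. Assume that $s$ stays in some $S_j$, $s'\in S$, $L,L'\in[1/\ell,\ell]$ and $N'\le N$. Assume also that

$$\mathcal A(f,x)\cap\mathcal A(f',x')\ne\emptyset,\qquad x,x'=O(\ell).$$

We pass to subsequences freely. In particular $s$ converges, and in limiting statements $m,p,\nu,\kappa,c_*$ refer to its limit. Let

$$x/\ln N\to\bar x,\qquad x'/\ln N\to\bar x',\qquad (N'/N)^{m/2}\to\tau\in[0,1].$$

By (9),

$$\liminf\frac{\ln N'}{\ln N}\ge1-\kappa;\qquad\text{if }\tau>0,\text{ then } s'-s\to0\ \text{ and }\ b'/b\to\tau^{1-p}. \tag{12}$$

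**Lemma 3.** *Along a subsequence, one of the following holds.*

(a) *We have $|a-a'|+|a|N|\theta-\theta'|=O(b)$, and $\delta_0=\lim\big||a|-|a'|\big|/b$ satisfies*

$$\operatorname{lev}(\delta_0)\le(1+\tau)^\nu\big(\sqrt{\bar x}+\sqrt{\bar x'}\big). \tag{13}$$

(b) *The ratios $a/b$ and $a'/b$ have finite limits $\alpha$ and $\alpha'$. There are $u,v,u',v'\ge0$ with $u^2+v^2\le1$ and $u'^2+v'^2\le\tau^2$ such that*

$$\operatorname{lev}(\alpha)\le(u+v')^\nu\Big(\sqrt{\bar x}+\sqrt{\bar x'+\mathbf 1\{v'=0\}}\Big), \tag{14}$$

$$\operatorname{lev}(\alpha')\le(u'+v)^\nu\Big(\sqrt{\bar x'}+\sqrt{\bar x+\mathbf 1\{v=0\}}\Big). \tag{15}$$

*If $v,v'>0$, then also*

$$\frac{\operatorname{lev}(\alpha)^2}{(u+v')^{2\nu}}+\frac{\operatorname{lev}(\alpha')^2}{(u'+v)^{2\nu}}\le\big(\sqrt{\bar x}+\sqrt{\bar x'}\big)^2. \tag{16}$$

Here $u$ and $v$ are the parts of its nuisance budget that $f$ spends at $\theta$ and $\theta'$. Likewise, $f'$ spends $u'$ at $\theta'$ and $v'$ at $\theta$.

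**Proof.** Let $n\in[N,2N)$ be a power of two. Let $t,t'\in T_n$ be nearest to $\theta,\theta'$, and put $\Delta=f-f'$. Define the *profile* of a sequence $h$ at $\theta$ by

$$R_\theta h(z)=b^{-1}(k/N)^{-\beta}h_ke^{-2\pi ik\theta},\qquad k=\lceil Nz\rceil,\quad z>0.$$

Then $\|R_\theta h\|_2^2=\|h\|^2/\ell$. Local boundedness and weak convergence refer to $L^2$ on compact subintervals of $(0,\infty)$.

*Step 1. Three facts about profiles.*

(P1) If $h\perp V_{n,t}$ and $R_\theta h$ is locally bounded, then $R_\theta h\to0$ weakly. The same holds for $(\theta',t')$.

Indeed, take $\psi\in C_c(0,\infty)$. The functions $\psi(nz/N)e^{2\pi inz(\theta-t)}$ are equicontinuous and supported in a common compact set. They are therefore uniformly within $o(1)$ of step functions $\tilde\psi$ of mesh $1/K$, also supported in a common compact set. Orthogonality gives $\sum k^{-\beta}h_k\overline{\tilde\psi(k/n)}e^{-2\pi ikt}=0$. Local boundedness then yields $\int R_\theta h\,\bar\psi\to0$.

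(P2) Suppose that $N|\theta-\theta'|\to\infty$, and that $R_\theta h$ and $R_{\theta'}h$ have weak limits $h_1$ and $h_2$. For every nonnegative $\psi\in C_c(0,\infty)$,

$$\int(|h_1|^2+|h_2|^2)\psi\le\liminf\int|R_\theta h|^2\psi.$$

Indeed, $R_\theta h=\chi R_{\theta'}h$ with $\chi(z)=e^{2\pi i\lceil Nz\rceil(\theta'-\theta)}$. Summing a geometric series shows that $\chi\to0$ weak-$*$ in $L^\infty$. It remains to expand $\int|R_\theta h-h_1-\chi h_2|^2\psi\ge0$.

(P3) At any location, the profiles of $g$ and $g'$ are locally bounded. Their weak limits satisfy $[G]\le1$ and $[G']\le\tau$.

This follows from

$$\int|R_\theta g|^2(k/N)^m\,dz\le1,\qquad\int|R_\theta g'|^2(k/N)^{m'}dz\le(N'/N)^{m'}.$$

If $\tau>0$, the weights converge locally uniformly to $z^m$. If $\tau=0$, then $\int_c^\infty|R_\theta g'|^2\le(N'/(cN))^{m'}\to0$ for each $c>0$, because $m'>2\beta-1$.

*Step 2. Few sites are marked.* Parseval's identity on $T_n$, applied to each block of $n/K$ frequencies, gives

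$$\sum_{t''\in T_n}\|\Pi_{n,t''}g'\|^2\le K\|g'\mathbf 1_{k>n/K}\|^2\le K\ell(KN'/n)^{m'}.$$

Either $KN'\le n$, or $m'$ is bounded by (9). In both cases $\ln|D_n(f')|=o(\ell)$. The same holds for $f$.

After division by $\sqrt\ell$, the thresholds (4) and (5) for $f$ thus converge to $\mu\sqrt{\bar x+1}$ and $\mu\sqrt{\bar x}$, and similarly for $f'$. Since some $y$ passes the tests of both signals, the norm of a tested projection of $\Delta$ is at most the sum of the two thresholds. In particular, $\|\Pi_{n,t}\Delta\|$ and $\|\Pi_{n,t'}\Delta\|$ are $O(\sqrt\ell)$.

Put $P=R_\theta(ae_\theta-a'e_{\theta'})$. Applying (P1) to $(\Delta-\Pi_{n,t}\Delta)/M$ and using (P3), we obtain:

$$\text{if }M\to\infty\text{ and }P/M\text{ is locally bounded, then }P/M\to0\text{ weakly.} \tag{17}$$

The same statement holds at $\theta'$.

*Step 3. Nearby change-points.* Suppose that the signed displacement $\eta=N(\theta'-\theta)$ tends to a finite $\eta_0$. Let $M=(|a-a'|+|a\eta|)/b$. We have

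$$P=b^{-1}(k/N)^{-\beta}\chi\,[\,a-a'+a(\bar\chi-1)\,].$$

If $M=0$ along a subsequence, (a) is trivial. Otherwise $P/M$ converges locally uniformly, along a subsequence, to

$$z^{-\beta}e^{2\pi i\eta_0z}\,[\,d_1+d_2E(z)\,],\qquad|d_1|+|d_2|=1.$$

Here $E(z)=(e^{-2\pi i\eta_0z}-1)/\eta_0$, or $E(z)=-2\pi iz$ if $\eta_0=0$. Since $E$ is not constant, the limit is not zero. By (17), $M$ is bounded.

Hence $P$ converges locally uniformly to a function $P_\infty$ with $|P_\infty(z)|\ge\delta_0z^{-\beta}$. The site $t$ is eventually marked for both signals. By (P1) and Step 2,

$$\|P_\infty+G-G'\|_2\le\mu\big(\sqrt{\bar x}+\sqrt{\bar x'}\big).$$

Since $[G-G']\le1+\tau$, Lemma 1 gives (13).

*Step 4. Distant change-points.* Suppose that $N|\theta-\theta'|\to\infty$, and let $M=(|a|+|a'|)/b$. If $M\to\infty$, then (17) at $\theta$ gives $a/(bM)\to0$, and at $\theta'$ it gives $a'/(bM)\to0$. This is impossible, so $\alpha$ and $\alpha'$ are finite.

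Let $G_1,G_2$ be the limiting profiles of $g$ at $\theta,\theta'$, and let $G_1',G_2'$ be those of $g'$. Put

$$u=[G_1],\quad v=[G_2],\quad v'=[G_1'],\quad u'=[G_2'].$$

The constraints on these numbers follow from (P2) and the bounds in (P3). The limiting profiles of $\Delta$ are

$$\Delta_1=\alpha z^{-\beta}+G_1-G_1',\qquad\Delta_2=-\alpha'z^{-\beta}+G_2-G_2'.$$

The site $t$ is marked for $f$. If $v'>0$, it is eventually marked for $f'$ too: otherwise $\|\Pi_{n,t}g'\|<1$ along a subsequence, and (P1) forces $G_1'=0$. By (P1) and Step 2,

$$\|\Delta_1\|_2\le\mu\Big(\sqrt{\bar x}+\sqrt{\bar x'+\mathbf 1\{v'=0\}}\Big).$$

Lemma 1 gives (14), and (15) follows in the same way.

If $v,v'>0$, both sites are eventually marked for both signals. By (P1), $\Pi_{n,t,t'}\Delta$ has limiting profiles $\Delta_1$ and $\Delta_2$. Now (5) and (P2) give $\|\Delta_1\|_2^2+\|\Delta_2\|_2^2\le\mu^2(\sqrt{\bar x}+\sqrt{\bar x'})^2$, and Lemma 1 gives (16). □

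### A.3. Proof of Theorem 1

(i) Fix $j$. We claim that, for small $\varepsilon$, any two candidates accepted by the same $y$ satisfy $\big||a|-|a'|\big|\le r+r'$.

Suppose that this fails along a sequence, labeled so that $N'\le N$. Then $r,r'<1$. Since $b,b'\ge\varepsilon$, we have $x,x'=O(\ell)$, and Lemma 3 applies. In both of its cases $r+r'=O(b)$. Therefore

$$x\le\sqrt\ell+O(1),\qquad x'\le\sqrt\ell+q_j(\beta-\tfrac12)\ln(N/N')+O(1).$$

By (12), $\bar x=0$ and $\bar x'\le\Lambda_{a,j}-1$. Moreover, $\bar x'=0$ if $\tau>0$.

In case (a), (13) gives $\operatorname{lev}(\delta_0)\le\sqrt{\Lambda_{a,j}}$. Consider case (b).

- If $\tau=0$, then $u'=v'=0$, and (14) gives $\operatorname{lev}(\alpha)\le\sqrt{\Lambda_{a,j}}$. By (15), $\operatorname{lev}(\alpha')$ vanishes if $v=0$ and is at most $\sqrt{\bar x'}$ if $v>0$.
- If $\tau>0$, then $\operatorname{lev}(\alpha)$ vanishes if $v'>0$ and is at most 1 if $v'=0$. The same argument bounds $\operatorname{lev}(\alpha')$ by 1.

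In every case $\lim\big||a|-|a'|\big|/b\le c_*\Lambda_{a,j}^{p/2}<\liminf r/b$. This contradiction proves the claim.

The acceptance sets are open and depend on finitely many coordinates, so $\hat a$ is measurable. Let $f\in F(s,L)$ be the true signal, with $s\in S_j$ and $L\in[1/\ell,\ell]$. Put $X=\inf\{x\ge0:y\in\mathcal A(f,x)\}$. By the claim,

$$|\hat a-|a||\le(1+1/j)\,c_*\Lambda_{a,j}^{p/2}\,b\,e^{(X-\sqrt\ell)_+/q_j}.$$

By (6), $Ee^{q(X-\sqrt\ell)_+/q_j}\le1+jqe^{-\sqrt\ell}$. These bounds hold uniformly for $\varepsilon$ below a threshold depending on $j$. Letting $j$ grow slowly proves (i).

(ii) Fix $s,L$ and $\eta>0$. Take $f_0=0$ and $A=\{\hat a>\eta b\}$. The zero signal belongs to every $F(s',L')$, so for small $\varepsilon$ Markov's inequality gives

$$P_{f_0}(A)\le\big[(C(\hat a,s')+1)\,b'/(\eta b)\big]^q.$$

Taking $s'=s$ and $L'$ arbitrarily small shows that $P_{f_0}(A)\to0$. Letting $s'\to\bar s$ shows that $P_{f_0}(A)\le N^{-(\Lambda_a-1)+o(1)}$.

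Let $\rho<\sqrt{\Lambda_a}$, and choose $r<1$ with $\rho r^{-\nu}<\sqrt{\Lambda_a}$. By (11), $U_t\in F(s,L)$ eventually, and its amplitude is $c_*\rho^pb$. By Lemma 2, under some such signal $\hat a\le\eta b$ with probability tending to one. Thus $C(\hat a,s)\ge c_*\rho^p-\eta$. Let $\eta\downarrow0$ and $\rho\uparrow\sqrt{\Lambda_a}$. □

### A.4. Proof of Theorem 2

*Step 1.* We show that for each $j$ there are $B_j\ge1$ and $\varepsilon_j>0$ with the following property. If $\varepsilon\le\varepsilon_j$, and two candidates with $N'\le N$ and $s\in S_j$ have intersecting sets $\mathcal A$, then

$$|\theta-\theta'|\le B_j\varphi. \tag{18}$$

Otherwise there is a sequence of such pairs with $\varepsilon\to0$ and $|\theta-\theta'|/\varphi\to\infty$. Since $\varphi=\varepsilon\sqrt\ell N^{\beta-3/2}/|a|\ge\varepsilon$, and likewise for $\varphi'$, Lemma 3 applies. Its case (a) would give $|\theta-\theta'|=O(\varphi)$, so case (b) holds.

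By compactness, the triple of the first candidate converges along a subsequence to some $(s,\rho,\gamma)\in\mathcal Z$. We have $\operatorname{lev}(\alpha)\ge\rho$ and $\varphi\asymp1/N$, so $\bar x=\gamma$. Since $a'=O(b)$, we also have $1/\varphi'=O(N^{\beta-1/2}N'^{\,3/2-\beta})$. By (12),

$$\bar x'\le q\big[\beta-\tfrac12-(\beta-\tfrac32)(1-\kappa)\big]=\Lambda-1.$$

If $v'=0$, then (14) gives $\rho\le\sqrt\gamma+\sqrt\Lambda$, contrary to the strict form of (I).

Hence $v'>0$, and so $\tau>0$. By (12) and compactness, the second triple converges along a subsequence to some $(s,\rho',\gamma')\in\mathcal Z$ with the same $s$. Moreover, $\operatorname{lev}(\alpha')\ge\rho'\tau^\nu$ and $\varphi'\asymp1/N$, so $\bar x'=\gamma'$.

If $v=0$, then (15) gives $\rho'\le\sqrt{\gamma'}+\sqrt{1+\gamma}\le\sqrt{\gamma'}+\sqrt\Lambda$. This again contradicts the strict form of (I).

Thus $v,v'>0$. Put $r_1=u+v'$ and $r_2=(u'+v)/\tau$. By the triangle and Cauchy–Schwarz inequalities,

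$$r_1^2+\tau^2r_2^2\le(1+\tau)^2\le(r_1^2+\tau^2r_2^2)(r_1^{-2}+r_2^{-2}).$$

Hence $r_1^{-2}+r_2^{-2}\ge1$. Choose $w\in[0,1]$ with $w\le r_1^{-2}$ and $1-w\le r_2^{-2}$. Then (16) gives

$$\rho^2w^\nu+\rho'^2(1-w)^\nu\le\big(\sqrt\gamma+\sqrt{\gamma'}\big)^2,$$

contrary to the strict form of (II). This proves (18).

*Step 2.* We may assume that $\varepsilon_j\downarrow0$. Set $j(\varepsilon)=\max\{j:\varepsilon\le\varepsilon_j\}$, and let $B(s)=B_j$ for the least $j$ with $s\in S_j$. By (18), the change-points of two accepted candidates differ by at most the larger of their radii.

The selection can be made measurable. The radii are at least $\varepsilon$; group them into dyadic intervals. In each group, the union of the open acceptance sets has a countable subcover. Select the first accepted member of this subcover in the lowest group that has one.

Now let $(s,\rho,\gamma)\in\mathcal Z$, and let $f\in F(s,L,\rho)$ be the true signal. For small $\varepsilon$, (6) shows that this candidate is accepted with probability at least $1-\varphi^\gamma$. On that event $|\hat\theta-\theta|\le2B(s)\varphi$. Since $\varphi\le1$ for small $\varepsilon$,

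$$E_f|\hat\theta-\theta|^q\le\big[(2B(s))^q+1\big]\varphi^\gamma.\qquad\square$$

### A.5. Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma gives, for any two means and any event,

$$\Phi^{-1}(P_{f'}(A))\le\Phi^{-1}(P_f(A))+\|f-f'\|. \tag{19}$$

Also, $\Phi^{-1}(N^{-\gamma+o(1)})=-(\sqrt\gamma+o(1))\lambda$ for $\gamma>0$.

(i) Fix a small $\eta>0$. Let $f_1=\eta be_0$ and $A=\{|\hat\theta|>\eta\}$. For each $s'\in S$ with $s'\ge s$, the estimator meets some $(s',\rho',q)$. If $L'$ is fixed and small enough, then $f_1\in F(s',L',\rho')$ for small $\varepsilon$. Therefore

$$P_{f_1}(A)=O\big((N'^{\,\beta-3/2}N^{1/2-\beta})^q\big).$$

Letting $s'\to\bar s$ gives $P_{f_1}(A)\le N^{-(\Lambda-1)+o(1)}$.

Let $f_0=f_1\mathbf 1_{k\le N}$. For a constant $c=c(s,\beta)$, we have $|f_0|_s\le c\eta L$ and $\|f_1-f_0\|\le c\eta\lambda$. By (19),

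$$P_{f_0}(A)\le N^{-\Gamma+o(1)},\qquad\Gamma=(\sqrt{\Lambda-1}-c\eta)^2>0.$$

Apply (11) with $r=1-2c\eta$. For small $\varepsilon$, the signal $f_0+U_t=ae_t+(f_0-W_t)$ belongs to $F(s,L,\rho)$ and has change-point $t$. Use Lemma 2 on the arc $[1/2-\eta,1/2+\eta]$. On $A^c$ the error is at least $1/2-2\eta$, so the maximal risk is at least $(1/2-2\eta)^qP_{f_0+U_t}(A^c)$. As $\eta\downarrow0$, we have $\rho_1\to\rho$ and $1+\Gamma\to\Lambda$. This proves both assertions about the risk.

Since $\varphi=O(1/N)$ on $F(s,L,\rho)$, condition (I) follows.

(ii) Fix $w,\eta\in(0,1)$, and take $L=w$ and $L'=1-w$. Use the construction (11) twice:

- at $t=0$, with parameters $L$, $\rho$ and $r=(1-\eta)w^{-1/2}$;
- at $t=1/2$, with parameters $L'$, $\rho'$ and $r'=(1-\eta)(1-w)^{-1/2}$.

Put $W=W_0-W'_{1/2}$ and

$$f=ae_0-wW,\qquad f'=a'e_{1/2}+(1-w)W.$$

Then $f-f'=U_0-U'_{1/2}$. The cross terms in $|W|_s^2$ and $\|f-f'\|^2$ are alternating sums. They are negligible, because the Riemann sums over even and odd indices have the same limit. By (11),

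$$|W|_s\to1-\eta,\qquad\|f-f'\|^2\sim\lambda^2(1-\eta)^{-2\nu}\big[\rho^2w^\nu+\rho'^2(1-w)^\nu\big].$$

In particular, $f\in F(s,L,\rho)$ and $f'\in F(s,L',\rho')$ eventually.

For $A=\{|\hat\theta|>1/4\}$, (7) gives $P_f(A)=O(N^{-\gamma})$ and $P_{f'}(A^c)=O(N^{-\gamma'})$. By (19), $\|f-f'\|\ge(\sqrt\gamma+\sqrt{\gamma'}-o(1))\lambda$. Let $\eta\downarrow0$ and minimize over $w$. □

### A.6. Proof of Corollaries 1 and 2

Write $\Psi(\rho,\rho')$ for the right side of (II). It is nondecreasing in each argument, and

$$\Psi(\rho,\rho)=\rho^2\min(1,2^{1-\nu}),\qquad\lim_{\rho'\to\infty}\Psi(\rho,\rho')=\rho^2.$$

Since $\Lambda>q$, condition (I) implies $\rho>2\sqrt\gamma$. For a single triple with $0<\gamma\le q$, conditions (I) and (II) are therefore equivalent to $\gamma\le\gamma^*(\rho)$. Theorem 3 gives the impossibility statements of Corollary 1 and Corollary 2(i). Theorem 2, applied to

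$$\mathcal Z_\delta=\{(s,(1+\delta)\rho_{\rm ad}(s),q):s\in S\},$$

completes Corollary 1.

For Corollary 2(i), let $0<\gamma<\gamma^*(\rho)$, and add $(s,\rho,\gamma)$ to $\mathcal Z_\delta$. Since $\rho>\sqrt\gamma+\sqrt q$, the one mixed instance of (II) is strict when $\delta$ is large. Theorem 2 applies.

For (ii), suppose first that (8) holds. Add to $\mathcal Z_\delta$ the triples $(s,(1+\delta)(\sqrt\gamma+\sqrt\Lambda),\gamma)$, $0\le\gamma\le q$. For $\gamma\le\gamma'\le q$,

$$\frac{\sqrt\gamma+\sqrt\Lambda}{\sqrt\gamma+\sqrt{\gamma'}}\ge\frac{\sqrt q+\sqrt\Lambda}{2\sqrt q}\ge\max\big(1,2^{(\nu-1)/2}\big).$$

By the monotonicity of $\Psi$, all instances of (II) are strict, and Theorem 2 gives the required estimator.

If (8) fails, then $\nu>1$ and $\gamma^*(\rho)=2^{-1-\nu}\rho^2$ on an interval to the left of $\rho_{\rm ad}(s)$. Take $\rho\ne\rho'$ in this interval. Direct minimization gives $\Psi(\rho,\rho')=2^{1-\nu}M^2$, where $M$ is the power mean of $\rho$ and $\rho'$ of order $-2/(\nu-1)$. Since $M<(\rho+\rho')/2$,

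$$\Psi(\rho,\rho')<\big(\sqrt{\gamma^*(\rho)}+\sqrt{\gamma^*(\rho')}\big)^2.$$

For small $\delta$, the inequality persists when $\Psi$ is multiplied by $(1+\delta)^2$. Theorem 3(ii) then excludes the estimator. □
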